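# Temporal-Difference Learning Without a Terminal Constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** prediction, temporal differences, evaluation functions, self-consistency, unsupervised learning

**Abstract.** The convergence theory of temporal-difference (TD) methods relies on observed outcomes, yet Samuel's checker player improved its evaluation function without them. We study learning without outcomes for logistic predictions based on $d$ features. Suppose the starting position has a density, and the first move is one of at most $B$ alternatives, drawn from a countable set of moves that spans the feature space. We prove that at most $dB^3$ weight vectors are then self-consistent, however the move probabilities depend on the position. If the ideal predictions are logistic, a learner that knows the distribution of outcome-free games therefore needs only $O(\log(dB)/\epsilon)$ outcomes to reach squared error $\epsilon$. We next consider symmetric games whose moves are independent and identically distributed given the winner. With Gaussian moves and any length of at least two, logistic TD($\lambda$) with no outcomes converges to the ideal predictions, up to sign, from almost every initial weight vector. With bounded, nondegenerate moves and sufficiently long games, it converges, up to sign, to within an exponentially small distance of the weights that outcomes would have produced.

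## 1. Introduction

This article asks how much can be learned about the result of a game by someone who never hears who won. Imagine a spectator who watches many games, revises her estimate of the winning chances after every move, and always leaves before the end. She cannot check her estimates against results, but she can check them against each other. If an estimate of 60% is followed on average by one of 70%, she knows that something is wrong. Can such evidence lead her to the correct probabilities?

The question is as old as temporal-difference learning. Samuel's (1959) program adjusted each evaluation toward a later one, and nothing tied the last evaluation to the result. Sutton (1988) added that tie, the *terminal constraint*, and with it proved the first convergence theorems for TD methods. In his Section 6.1 he observed that Samuel's requirement is met by worthless evaluation functions, constants among them. He suggested that this might explain why the program sometimes deteriorated, and he left open why it worked at all.

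We show that much depends on the form of the evaluation function. With a linear one, self-consistency may say nothing about the weights, and learning may improve the evaluation and then ruin it. With a logistic one we obtain two positive results.

The first concerns information. Suppose the starting position has a density and the first move comes from a countable spanning set, with finite branching. Then the self-consistent logistic evaluation functions form a list of polynomial length. Nothing is assumed about how moves are chosen. If the ideal predictions are logistic, they are on the list, and outcomes are needed only to pick them out.

The second concerns the learning rule. It applies to a narrower class, symmetric games whose moves are independent and identically distributed given the winner. We prove that TD($\lambda$) converges without outcomes, normalization, or an informative starting point, provided that the moves are Gaussian, or that they are bounded and nondegenerate and the games are long. When the ideal predictions are logistic, it finds them exactly, except for which side is called the winner.

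Section 2 defines the procedures. Section 3 shows two ways in which learning without outcomes can fail. Section 4 proves the counting and convergence theorems. Section 5 gives two extensions, and Section 6 discusses earlier work.

## 2. Anchored and unanchored approaches to prediction

We call a procedure *anchored* if it uses outcomes and *unanchored* otherwise.

### 2.1 Self-consistent predictions

A game is a random sequence of positions $x_0,\dots,x_m\in\mathbb R^d$, together with an outcome $z\in\{-1,1\}$. Its *moves* are the differences $x_{t+1}-x_t$. Different games are independent and identically distributed. The learner's prediction of $z$ is

$$P_t=\tanh(w^Tx_t).$$

Thus $(1+P_t)/2$ is the usual logistic estimate of the chance of winning.

A weight vector is *self-consistent* if, with probability one,

$$E\{P_{t+1}\mid x_0,\dots,x_t\}=P_t,\qquad 0\le t<m. \tag{1}$$

The *ideal predictions* are $P_t^*=E\{z\mid x_0,\dots,x_t\}$. We call them *logistic* if they equal $\tanh(w_*^Tx_t)$ for some $w_*$. In that case $w_*$ is self-consistent, and so are $-w_*$ and $0$. No unanchored procedure can tell $w_*$ from $-w_*$ without further information, because replacing $z$ by $-z$ changes none of its data.

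### 2.2 The unanchored TD($\lambda$) family

Fix $\lambda\in[0,1]$. After game $n$, the procedure sets

$$w_{n+1}=w_n+\alpha_nF(w_n),\qquad F(w)=\sum_{t=0}^{m-1}(P_{t+1}-P_t)e_t,\qquad e_t=\sum_{k=0}^t\lambda^{t-k}x_k. \tag{2}$$

The anchored procedure would add $(z-P_m)e_m$ to $F$. The trace accumulates $x_k$, as in linear TD($\lambda$), rather than $\nabla_wP_k$. This is the update associated with logarithmic loss (cf. Auer, Herbster, & Warmuth, 1996). In the convergence theorems, the step sizes are deterministic and positive, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

TD updates are not gradients in general, but there is a useful exception. Suppose $x_0=0$ and the moves are exchangeable, with finite mean. For $t\ge1$, define

$$H_t(w)=E\{\log\cosh(w^Tx_t)\},\qquad g_t=E\{P_tx_1\}.$$

Since $P_t$ is a symmetric function of the first $t$ moves, $E\{P_tx_k\}=kg_t$ for $k\le t$. In particular, $g_t=\nabla H_t/t$. Put

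$$\kappa_t=1+\lambda+\dots+\lambda^{t-1},\qquad K_t=\sum_{k=1}^t\kappa_k=\sum_{k=1}^t\lambda^{t-k}k.$$

Taking expectations in (2) and summing by parts gives

$$E\{F(w)\}=\sum_{t=1}^{m-1}K_t(g_{t+1}-g_t)=\sum_{t=1}^m\kappa_t(g_m-g_t). \tag{3}$$

This establishes our first result.

**Theorem 1** *If $x_0=0$ and the moves are exchangeable with finite mean, then the expected update of unanchored TD($\lambda$) is the gradient of*

$$J(w)=\sum_{t=1}^m\kappa_t\left(\frac{H_m(w)}m-\frac{H_t(w)}t\right).$$

### 2.3 Contests

A *contest* is a game with $m\ge2$ in which $z$ is a fair sign and

$$x_t=z(\xi_1+\dots+\xi_t).$$

The $\xi_i$ are independent of each other and of $z$, and have a common law $Q$. We require $Q$ to have finite moments of all orders and a nonzero mean $\mu$. We also require it to be *nondegenerate*, meaning that $w^T\xi$ is negative with positive probability for every $w\ne0$. Its covariance $\Sigma$ is then positive definite. The learner knows nothing about $Q$.

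If $Q(d\xi)$ is $e^{w_*^T\xi}$ times a measure invariant under $\xi\mapsto-\xi$, then Bayes's rule shows that the ideal predictions are logistic with weights $w_*$. Gaussian laws have this form, with $w_*=\Sigma^{-1}\mu$. So does every law whose support is $\{\pm v_1,\dots,\pm v_d\}$ for linearly independent $v_i$. The latter case describes features that count net captures of $d$ kinds of pieces.

The supervised logarithmic losses are

$$L_t(w)=E\{\log(1+e^{-2zw^Tx_t})\},\qquad S(w)=\sum_{t=1}^m\frac{\kappa_t}{t}L_t(w).$$

In a contest, $H_t=t\,w^T\mu+L_t-\log2$, so

$$J=-S+\frac{K_m}{m}L_m+\text{constant}. \tag{4}$$

The extra term of the anchored update has mean $K_m(\mu-g_m)=-(K_m/m)\nabla L_m$. Anchored TD($\lambda$) is therefore stochastic gradient descent on the convex function $S$. For $\lambda=1$, this is ordinary logistic regression on all positions.

## 3. Examples of failure without outcomes

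### 3.1 A game-playing example

Consider a contest with two features and $Q=N(\mu,I)$, where $0<\mu_2<\mu_1$. Following Samuel, use the *linear* evaluation $P_t=w^Tx_t$ and fix the first weight, that of piece advantage, at 1. Start the second weight at 0 and train it by (2), with a constant step size $\alpha$.

For $k\le t$ we have $E\{(P_{t+1}-P_t)x_k\}=k(w^T\mu)\mu$. With $K=\sum_{t<m}K_t$, the expected second weight after $n$ games is therefore

$$\frac{\mu_1}{\mu_2}\left[(1+\alpha K\mu_2^2)^n-1\right].$$

The chance that the sign of $P_t$ names the winner is an increasing function of $w^T\mu/\|w\|$. Along the line followed by the expected weights, this ratio starts at $\mu_1$. It rises to the best possible value, $\|\mu\|$, when the second weight is $\mu_2/\mu_1$. It then falls toward $\mu_2$.

For small $\alpha$, the evaluation thus improves and later becomes worse than it began. Once the second weight is the larger one, resetting it to zero starts the improvement again. Samuel reported both this symptom and this remedy. We do not claim to have diagnosed his program, but the example produces both effects through instability alone.

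### 3.2 A stationary example

Return to logistic predictions, take $\lambda=0$, and suppose that $x_m$ and $x_0$ have the same distribution. Let $\Psi'=\tanh^{-1}$, so that $\Psi''\ge1$. Then

$$w^TF=\sum_t(P_{t+1}-P_t)\Psi'(P_t)\le\Psi(P_m)-\Psi(P_0)-\frac12\sum_t(P_{t+1}-P_t)^2.$$

The first two terms on the right cancel in expectation. For integrable positions, the expected update therefore points inward whenever the predictions change during a game. This is the drift toward unchanging evaluations that Sutton suspected. The weights can grow only if predictions become more confident as play proceeds.

## 4. Theory of unanchored temporal-difference methods

We first count the solutions of (1) in general games, and then determine the limit of (2) in contests. Two supporting results, Theorems A.1 and A.2, are proved in the Appendix.

### 4.1 The number of self-consistent evaluation functions

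If every move has conditional mean zero, then *every* linear evaluation function is self-consistent. Logistic evaluation functions are far more constrained.

**Theorem 2** *Suppose that $x_0$ has a density, that $x_1-x_0$ takes countably many values, and that the values it takes with positive probability span $\mathbb R^d$. Suppose also that, given $x_0$, it takes at most $B$ values. Then at most $dB(B-1)^2$ nonzero weight vectors are self-consistent.*

The move probabilities may be arbitrary measurable functions of the position. The following lemma replaces them by sums of exponentials, whose leading terms can be compared.

**Lemma** *Let $X\subset\mathbb R^d$ have positive Lebesgue measure, and let $w_1,\dots,w_N$ be distinct and nonzero. Let*

$$R_i(T,p)=\sum_{k=0}^rT^k\,l_{ik}(p),$$

*where the $l_{ik}$ are linear forms on $\mathbb R^B$. Suppose that for each $x\in X$ there is a $p(x)\in\mathbb R^B$ such that, for every $i$, the polynomial $R_i(\cdot,p(x))$ is nonzero and vanishes at $T=e^{2w_i^Tx}$. Then $N\le rB(B-1)$.*

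PROOF: An *exponential sum* is a finite real linear combination of functions $e^{u^Tx}$, with $u\in\mathbb R^d$. Exponential sums form a ring, and each has a unique expansion. A nonzero one is analytic, so it vanishes only on a null set.

The equations $R_i(e^{2w_i^Tx},p)=0$ form a linear system $A(x)p=0$ whose entries are exponential sums. Let $\Delta$ be a minor of $A$ of the largest size that is not identically zero. Choose $\bar x\in X$ with $\Delta(\bar x)\ne0$.

For each column $j$ outside this minor, set

$$q_j(x)=p_j(\bar x)\,\Delta(x)/\Delta(\bar x).$$

Solve the rows of the minor for the remaining $q_j$ by Cramer's rule. All the $q_j$ are then exponential sums, and $q(\bar x)=p(\bar x)$. Wherever $\Delta\ne0$, the other rows are combinations of the rows just solved. By continuity, $A(x)q(x)=0$ everywhere.

Order exponents lexicographically, and call the largest exponent of a nonzero exponential sum its *lead*. Sums with distinct leads are linearly independent. The set $\mathcal U$ of leads occurring in the span of $q_1,\dots,q_B$ therefore has at most $B$ elements.

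For each $i$,

$$\sum_{k=0}^re^{2kw_i^Tx}\,l_{ik}(q(x))\equiv0.$$

Evaluation at $\bar x$ shows that the functions $l_{ik}(q(x))$ are not all zero. The greatest lead among the nonzero terms must occur at least twice, or it could not cancel. Hence $2kw_i+u=2k'w_i+u'$ for some $k>k'$ and some $u,u'\in\mathcal U$. That is,

$$w_i=\frac{u'-u}{2(k-k')}.$$

Since $w_i\ne0$, we have $u\ne u'$. At most $rB(B-1)$ vectors have this form. ∎

PROOF OF THEOREM 2: Fix a first move $v_1$ of positive probability. There are only countably many finite sets of moves. Hence there is a set $X$ of starting positions, of positive probability, on which the available moves are a fixed list $v_1,\dots,v_b$ with $b\le B$. Write their probabilities as $p_j(x)>0$. Because $x_0$ has a density, $X$ has positive Lebesgue measure.

Take any finite collection of self-consistent vectors $w$ with $w^Tv_1\ne0$. After removing a set of probability zero, all of them satisfy (1) for $t=0$ throughout $X$. With $T=e^{2w^Tx}$ and $c_j=e^{2w^Tv_j}$,

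$$\tanh(w^T(x+v_j))-\tanh(w^Tx)=\frac{2T}{1+T}\cdot\frac{c_j-1}{1+c_jT}.$$

Thus $T$ is a root of

$$R(T,p)=\sum_{j=1}^bp_j(c_j-1)\prod_{k\ne j}(1+c_kT).$$

This polynomial is linear in $p$ and has degree at most $b-1$ in $T$. It is nonzero, because $\sum_jp_j(c_j-1)/(1+c_jT)$ has a pole at $-1/c_1$. Indeed, $c_1\ne1$, and all terms with $c_j=c_1$ have numerators of the same sign.

By the lemma, at most $B(B-1)^2$ self-consistent vectors have $w^Tv_1\ne0$. Apply this to $d$ linearly independent moves. No nonzero $w$ is orthogonal to all of them. ∎

Including zero, the list has at most $dB^3$ members, and it is determined by the distribution of the positions alone.

**Corollary** *Assume the conditions of Theorem 2, and that the ideal predictions are logistic. Given $n$ games with outcomes, choose a self-consistent vector that maximizes the product of $1+zP_m$ over these games. With probability at least $1-\delta$, its predictions on a new game satisfy*

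$$E\{(P_t-P_t^*)^2\}\le\frac{8\log(dB^3/\delta)}n\qquad\text{for all }t\le m.$$

PROOF: Fix $w$ on the list, and let $\epsilon=E\{(P_m-P_m^*)^2\}$. For one game, the square root of the likelihood ratio of $w$ to $w_*$ has mean

$$\frac12E\left\{\sqrt{(1+P_m)(1+P_m^*)}+\sqrt{(1-P_m)(1-P_m^*)}\right\}\le1-\frac\epsilon8.$$

By Markov's inequality, $w$ scores at least as well as $w_*$ with probability at most $e^{-n\epsilon/8}$. A union bound proves the claim for $t=m$. It follows for earlier times because $P_t-P_t^*$ is a martingale. ∎

Theorem 2 is exact for $B=2$, and some outcomes are indispensable. Draw $y$ uniformly from $\{-1,1\}^d$ and $x_0$ from $N(y,I)$. At each move, take the coordinate $i$ of smallest magnitude and change it by $\pm1$, with probabilities proportional to $e^{\pm y_i}$. The conditional mean of $y_k$ is always $\tanh x_t(k)$. Each of the $2d$ signed coordinate vectors is therefore self-consistent, and is ideal for one of the outcomes $z=\pm y_k$. Since $n$ outcomes take only $2^n$ values, no procedure identifies a uniformly chosen one of these vectors with probability above $2^n/(2d)$.

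### 4.2 Convergence with Gaussian moves

The next result holds even if games last two moves and the final position says almost nothing about the winner.

**Theorem 3** *Consider any contest with $Q=N(\mu,\Sigma)$, any $m\ge2$, and any $\lambda\in[0,1]$. For Lebesgue-almost every initial weight vector, unanchored TD($\lambda$) converges with probability one to the ideal weights $w_*=\Sigma^{-1}\mu$ or to $-w_*$.*

PROOF: By Theorem A.1, it suffices to show that the only critical points of $J$ are $0$ and $\pm w_*$. These three are critical because they are self-consistent.

The update is unchanged when all positions are negated, so we may take $z=1$. Since $J$ is even, it is enough to consider a critical point $w\ne0$ with $w^T\mu\ge0$. Put $M_t=E\{\tanh(w^Tx_t)\}$ and $D_t=E\{\tanh'(w^Tx_t)\}$. Gaussian integration by parts gives $g_t=M_t\mu+D_t\Sigma w$. Equation (3) then yields

$$\Big[\sum_t\kappa_t(M_m-M_t)\Big]\mu=\Big[\sum_t\kappa_t(D_t-D_m)\Big]\Sigma w.$$

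By Theorem A.2, the left bracket is nonnegative and the right bracket is positive. Hence $w=bw_*$ for some $b>0$.

It remains to show that $b=1$. Let $\nu=w_*^T\mu=w_*^T\Sigma w_*$, let $Y_v\sim N(\nu v,\nu v)$ for $v>0$, and let $f(y)=\tanh(by)$. Then $w_*^Tg_t=\Gamma(t)$, where

$$\Gamma(v)=\frac1vE\{Y_vf(Y_v)\}=\nu E\{(f+f')(Y_v)\}.$$

The second equality is again integration by parts. Put

$$h=\nu(f'+f''/2)=\nu b\,\mathrm{sech}^2(by)\,(1-b\tanh(by)).$$

The heat equation gives

$$\Gamma'(v)=\nu E\{(h+h')(Y_v)\}=\frac1vE\{Y_vh(Y_v)\}.$$

The densities of $Y_v$ at $y$ and $-y$ have ratio $e^{2y}$. Thus, writing $U=|Y_v|$, we have $E\{Y_v\mid U\}=U\tanh U$, and

$$\Gamma'(v)=\frac{\nu b}vE\left\{U\,\mathrm{sech}^2(bU)\,\big(\tanh U-b\tanh(bU)\big)\right\}.$$

This is positive if $b<1$ and negative if $b>1$. But (3) requires $\sum_t\kappa_t(\Gamma(m)-\Gamma(t))=0$. Therefore $b=1$. ∎

### 4.3 Convergence in long contests

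We now allow any bounded move distribution, whether or not the ideal predictions are logistic. The standard of comparison is the minimizer of $S$, which is the equilibrium of the anchored procedure.

**Theorem 4** *Let $Q$ be bounded and nondegenerate, with mean $\mu\ne0$, and let $\lambda\in[0,1]$. There exist $m_0$ and $c>0$ such that, for each contest with move law $Q$ and length $m\ge m_0$, there is a vector $\bar w$ with the following properties:*

1. *For Lebesgue-almost every initial weight vector, unanchored TD($\lambda$) converges with probability one to $\bar w$ or to $-\bar w$.*
2. *The minimizer of $S$ lies within $e^{-cm}$ of $\bar w$.*
3. *If the ideal predictions are logistic, then $\bar w=w_*$.*

PROOF: Again take $z=1$. For $w\ne0$ with $w^T\mu\ge0$, write

$$\eta_i=w^T\xi_i,\qquad \ell_t=\eta_1+\dots+\eta_t,\qquad a=w^T\mu,\qquad\sigma^2=w^T\Sigma w.$$

The symbols $c$ and $C$ denote positive constants, independent of $m$ and $t$, whose values may change from line to line. We write $u^+$ and $u^-$ for positive and negative parts.

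The quantity $\sigma$ is comparable to $\|w\|$, and both $|\eta_i|$ and $a$ are at most $C\sigma$. Hoeffding's inequality, applied to the event $\ell_t\le at/2$, gives

$$E\{e^{-\ell_t^+}\}\le2\exp\big(-ct\min(a,a^2/\sigma^2)\big). \tag{5}$$

Since $\kappa_t$ is nondecreasing and $\kappa_t/t$ is nonincreasing, every integer $T\ge1$ satisfies

$$\kappa_T\min(1,t/T)\le\kappa_t\le\kappa_T\max(1,t/T). \tag{6}$$

The main step is the following claim.

*Claim.* Let $m\to\infty$ along any sequence, and for each $m$ choose a nonzero critical point of $J$ with $w^T\mu\ge0$. Some subsequence of these points converges to a point with $w^T\mu>0$.

We first deduce the theorem from the claim. For some $j$ and all large $m$, every nonzero critical point with $w^T\mu\ge0$ lies in the compact convex set

$$\mathcal C=\{w:\|w\|\le j,\ w^T\mu\ge1/j\}.$$

Otherwise, choosing a counterexample for each $j$ would contradict the claim.

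By (5), the gradient and Hessian of $(K_m/m)L_m$ are exponentially small in $m$, uniformly on $\mathcal C$. All the $L_t$ are convex, so

$$\nabla^2S\succeq\nabla^2L_1=E\{\tanh'(w^T\xi)\,\xi\xi^T\}\succeq cI$$

within distance one of $\mathcal C$. By (4), $J$ is strictly concave on $\mathcal C$ for large $m$, and has at most one critical point there.

Theorem A.1 guarantees a nonzero critical point. The critical points are therefore exactly $0$ and a pair $\pm\bar w$, with $\bar w\in\mathcal C$, and Theorem A.1 gives the first assertion. By (4), $\nabla S(\bar w)$ is exponentially small, so the Hessian bound gives the second. For the third, $w_*$ is critical because it is self-consistent. It is nonzero because $\mu\ne0$, and $w_*^T\mu=E\{w_*^Tx_1\tanh(w_*^Tx_1)\}>0$.

We now prove the claim. Pass to a subsequence along which $(a+\sigma^2)m$, $a/\sigma^2$, and $\sigma$ have limits in $[0,\infty]$. We exclude three cases.

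*Case 1: $(a+\sigma^2)m$ is bounded.* Put $s=a+\sigma^2$. Then $sm\to\tau<\infty$, $a/s\to\theta\in[0,1]$, and $\sigma\to0$. Define

$$k(y)=\frac1sE\{\tanh(y+\eta_1)-\tanh y\},\qquad Gf=\theta f'+\frac{1-\theta}2f''.$$

By Taylor's theorem, $k$ and each of its derivatives converge uniformly to $G\tanh$ and its corresponding derivative. Here we use $a^2=o(s)$ and $E\{|\eta_1|^3\}=o(s)$.

For $t\ge1$ we have $g_{t+1}-g_t=sE\{k(\ell_t)\xi_1\}$. Expand $k$ about $\ell'=\ell_t-\eta_1$, which is independent of $\xi_1$. Uniformly in $t$,

$$\frac{g_{t+1}-g_t}{s}=\mu E\{k(\ell')\}+o(1),$$

$$\frac{w^T(g_{t+1}-g_t)}{s^2}=\theta E\{k(\ell')\}+(1-\theta)E\{k'(\ell')\}+o(1).$$

Let $Y_v\sim N(\theta v,(1-\theta)v)$, and put $M(v)=E\{\tanh Y_v\}$ and $D(v)=E\{\tanh'Y_v\}$. If $t/m\to u$, the central limit theorem shows that $\ell'$ converges in distribution to $Y_{\tau u}$. Since $E\{Gf(Y_v)\}$ is the derivative of $E\{f(Y_v)\}$,

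$$E\{k(\ell')\}\to M'(\tau u),\qquad E\{k'(\ell')\}\to D'(\tau u).$$

The weights $K_t$, normalized to sum to one and placed at $t/m$, converge to a density $\pi$ on $[0,1]$. It is $2u$ for $\lambda<1$ and $3u^2$ for $\lambda=1$. By (3) and bounded convergence, the first expansion gives

$$\int_0^1\pi(u)M'(\tau u)\,du=0.$$

If $\theta>0$, then $M'(0)=\theta$, and $M$ is strictly increasing by Theorem A.2 (or directly, if $\theta=1$). The integral would be positive, whether or not $\tau=0$. Hence $\theta=0$.

The second expansion now gives $\int_0^1\pi(u)D'(\tau u)\,du=0$. This is impossible, because $D'(0)=-1$ and $D$ is strictly decreasing.

*Case 2: $(a+\sigma^2)m\to\infty$ and $a/\sigma^2\to0$.* Let $T=\min(m,\lceil\sigma^2/a^2\rceil)$, with $T=m$ if $a=0$. Then $\sigma\sqrt T\to\infty$, and $a\sqrt t\le C\sigma$ for $t\le T$.

We have $w^Tg_t=E\{\ell_t\tanh\ell_t\}/t=a+U_t-V_t$, where

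$$U_t=\frac2tE\{\ell_t^-\},\qquad V_t=\frac1tE\{|\ell_t|(1-\tanh|\ell_t|)\}\ge0.$$

At a critical point, (3) therefore implies

$$\sum_{t=1}^m\kappa_t(U_t-U_m)\le\sum_{t=1}^m\kappa_tV_t. \tag{7}$$

The mean of $t+1$ steps is the average of the means obtained by leaving one step out. By Jensen's inequality, $U_t$ is nonincreasing. Also $U_m\le\sigma/\sqrt m$, because $a\ge0$.

We next show that $U_t\ge c\sigma/\sqrt t$ for $t\le T$. For $t$ above a fixed constant, the Berry–Esseen theorem gives $\Pr(\ell_t\le-\sigma\sqrt t)\ge c$. For smaller $t$, nondegeneracy and compactness of the unit sphere give $\Pr(\eta_i\le-c\sigma)\ge c$, and we require this of all $t$ steps.

Consequently there is a fixed $\epsilon>0$ such that $U_t-U_m\ge c\sigma/\sqrt t$ for $t\le\min(T,\epsilon m)$. The remaining terms are nonnegative. By (6), the left side of (7) is at least $c\kappa_T\sigma\sqrt T$.

For the right side, use $|y|(1-\tanh|y|)\le\min(|y|,e^{-|y|})$. When $t\le T$, this gives

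$$tV_t\le\min(1,C\sigma\sqrt t)\le C(\sigma\sqrt t)^{1/2}.$$

When $T<t\le m$, it gives $tV_t\le2e^{-ct/T}$, by (5). Summing with the help of (6), we obtain

$$c\,\sigma\sqrt T\le C(\sigma\sqrt T)^{1/2}+C.$$

This contradicts $\sigma\sqrt T\to\infty$.

*Case 3: $(a+\sigma^2)m\to\infty$, $a\ge c\sigma^2$, and $\sigma\to0$.* Now $a\to0$ and $am\to\infty$. Write $g_t=M_t\mu+r_t$, where $M_t=E\{\tanh\ell_t\}$ and

$$r_t=E\{(\tanh\ell_t-\tanh(\ell_t-\eta_1))(\xi_1-\mu)\}.$$

Choose a fixed $\epsilon>0$ so small that $M_t\le at+\sigma\sqrt t\le1/2$ for all $t\le T=\lfloor\epsilon/a\rfloor$. Then $T\to\infty$ and $m/T\to\infty$. Both $1-\tanh y$ and $\tanh'y$ are at most $4e^{-y^+}$, so (5) gives

$$1-M_t\le Ce^{-ct/T},\qquad\|r_t\|\le C\sigma e^{-ct/T}.$$

At a critical point, (3) can be rearranged as

$$\mu\sum_{t=1}^m\kappa_t(1-M_t)=K_m\big[(1-M_m)\mu-r_m\big]+\sum_{t=1}^m\kappa_tr_t.$$

By (6), the left side has norm at least $\|\mu\|\kappa_TT/4$. The right side has norm at most

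$$C\kappa_TT\left[(m/T)^2e^{-cm/T}+\sigma\right]=o(\kappa_TT),$$

which is a contradiction.

The only remaining possibility is that $a\ge c\sigma^2$ and $\sigma$ stays away from zero. Since $a\le C\sigma$, we then have $\sigma$ bounded above and $a$ bounded below. This proves the claim and the theorem. ∎

## 5. Generalizations

### 5.1 Recovering the sign

In a contest, a little prior knowledge removes the ambiguity of sign. Suppose some known combination $u^Tx$, such as piece advantage, tends to favor the winner, so that $u^T\mu>0$. Then

$$E\{(u^Tx_1)\;w^T(x_2-x_1)\}=(u^T\mu)(w^T\mu).$$

The left side can be estimated without outcomes. Its sign tells which of the two limits in Theorem 3 or 4 has been reached. Thus piece advantage need not be given a fixed weight: it need only supply one bit.

### 5.2 Continuous time

Consider a diffusion with drift $b(x)$ and positive definite covariance $\Sigma(x)$ on an open set. The local condition for $\tanh(w^Tx)$ to be self-consistent is

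$$w^Tb(x)=w^T\Sigma(x)w\,\tanh(w^Tx).$$

With $T=e^{2w^Tx}$, this reads

$$(w^T\Sigma w+w^Tb)-T(w^T\Sigma w-w^Tb)=0.$$

The left side is a nonzero polynomial of degree at most one in $T$. It is linear in the $D=d(d+3)/2$ distinct entries of $b$ and $\Sigma$. By the lemma, at most $D(D-1)$ nonzero vectors satisfy the condition throughout the set.

The shape of the logistic curve matters here. For $b(x)=x$ and $\Sigma=2I$, the normal distribution function of $w^Tx$ is self-consistent for every unit vector $w$. That curve is close to a logistic one, so a count of exact solutions should not be read as a count of approximate ones.

## 6. Related research

### 6.1 Samuel's procedure and the theory of TD methods

The closest antecedents are Samuel (1959), the unanchored regression procedure of Christensen and Korf (1986), and the discussion of both by Sutton (1988). We know of no earlier proof that an unanchored TD rule converges to the ideal predictions, and of no earlier bound like Theorem 2.

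The convergence theory of Tsitsiklis and Van Roy (1997) and the statistical comparison of Cheikhi and Russo (2023) both use observed rewards. Lyle et al. (2021) and Tang and Munos (2023) connect the features learned by TD methods to the spectrum of the transition matrix. Cornacchia, Mikulincer, and Mossel (2026) use a temporal-difference loss to learn juntas from labeled random walks. Barnard (1993) showed that TD updates need not be gradients, and Ollivier (2018) showed that TD(0) is a gradient method for reversible chains. Theorem 1 rests instead on exchangeability of the moves.

### 6.2 Learning from unlabeled examples

Castelli and Cover (1995) showed that unlabeled data from an identifiable mixture leave only a finite ambiguity for labels to resolve. Balcan and Blum (2010) developed the general principle of using unlabeled data to shorten the list of hypotheses. Our corollary is a standard application of that principle. The new element is the bound on the list, which needs no model of the move probabilities. Its proof uses a familiar algebraic device, counting leading terms in a finite-dimensional space (see Kaveh & Khovanskii, 2012).

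Contests can also be learned by other means. Successive moves are conditionally independent views, as in co-training (Blum & Mitchell, 1998), and their cross-moment is $\mu\mu^T$. Xu, Hsu, and Maleki (2016) and Daskalakis, Tzamos, and Zampetakis (2017) proved global convergence of EM for two balanced Gaussians with known covariance. Frei et al. (2022) analyzed self-training from a sufficiently accurate initial classifier. Theorems 3 and 4 show that the TD rule itself succeeds, with no knowledge of the move law and from almost any start.

### 6.3 Self-distillation and belief testing

Some modern methods train a network to match its own output on another view of the input (Grill et al., 2020; Caron et al., 2021). They share Samuel's problem of constant solutions and use additional devices to avoid them. Under Theorems 3 and 4, the accumulation of evidence is enough. The inequality of Section 3.2 compares the movement of beliefs with the reduction of uncertainty, a comparison that Augenblick and Rabin (2021) use to test Bayesian updating.

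## 7. Conclusion

For logistic evaluation functions, the terminal constraint supplies less than one might expect. Under the conditions of Theorem 2, and when the ideal predictions are logistic, it only selects one member of a polynomially long list. In Gaussian contests it only selects a sign. In long bounded contests it selects a sign and makes an exponentially small correction, which vanishes when the ideal predictions are logistic.

The theory is incomplete in several respects. Theorem 2 does not say how many outcome-free games, or how much computation, are needed to find the list. The convergence theorems cover contests rather than all absorbing Markov chains, and they give neither a rate nor an explicit value of $m_0$. They also assume a fixed way of playing. Samuel's program changed its play as it learned and used minimax search, so a full account of it remains open.

## Appendix: Accessory Theorems

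**Theorem A.1** *In any contest, $J$ has a nonzero critical point. If $J$ has finitely many critical points, then, for Lebesgue-almost every initial weight vector, procedure (2) converges with probability one to a nonzero critical point.*

PROOF: Write $F_n$ for the function $F$ in game $n$, and $DF_n$ for its Jacobian. The function $\tanh$ and its derivatives are bounded. Hence there are independent, identically distributed variables $\Lambda_n$, with all moments finite, such that for every $w$,

$$\|F_n(w)\|\le\Lambda_n,\qquad\|DF_n(w)\|\le\Lambda_n,\qquad|\operatorname{tr}DF_n(w)-\operatorname{tr}DF_n(0)|\le\Lambda_n\|w\|.$$

In particular, $\nabla J$ is Lipschitz, and $\sum\alpha_n^2\Lambda_n^2<\infty$ almost surely.

The difference between $\log\cosh y$ and $|y|$ is bounded, and $E\{|w^Tx_t|\}/t$ is nonincreasing in $t$. Therefore

$$J(w)\le C+\tfrac12E\{|w^T(\xi_1+\xi_2)|\}-E\{|w^T\xi_1|\}\le C-c\|w\|.$$

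The last step uses compactness of the unit sphere and the fact that $w^T\xi$ takes both signs. Thus $J$ attains its maximum. The maximum is not at zero, because

$$\operatorname{tr}\nabla^2J(0)=E\{\operatorname{tr}DF_n(0)\}=\|\mu\|^2\sum_{t=1}^{m-1}K_t>0. \tag{8}$$

We use the following case of Proposition 3 of Bertsekas and Tsitsiklis (2000). Let $f$ be bounded below, with Lipschitz gradient. Run stochastic gradient descent with conditionally unbiased gradients of bounded conditional variance, and with step sizes as in Section 2.2. Then, almost surely, $f(w_n)$ converges and $\nabla f(w_n)\to0$.

Taking $f=-J$, we find that the iterates are bounded and that all their limit points are critical. The steps tend to zero and the critical set is finite, so the iterates converge.

It remains to exclude the limit zero, where the noise in (2) vanishes. As in Lee et al. (2016), we show that the bad initial points form a null set, but we do so by comparing volumes. By (8), we can choose $\epsilon>0$ so that

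$$Z_n=\operatorname{tr}DF_n(0)-\epsilon\Lambda_n$$

has positive mean. Then $\sum\alpha_nZ_n=+\infty$ almost surely. Fix a sequence of games for which this holds and $\sum\alpha_n^2\Lambda_n^2<\infty$.

Let $f_n(w)=w+\alpha_nF_n(w)$. For all $n$ beyond some $n_0$, we have $\alpha_n\Lambda_n\le1/2$. The map $f_n$ is then injective, and on the ball $\|w\|\le\epsilon$,

$$\log\det Df_n(w)\ge\alpha_nZ_n-d\,\alpha_n^2\Lambda_n^2.$$

For $k\ge n_0$, consider the points whose orbits, started at time $k$, remain in this ball forever. Their successive images all fit inside the ball, while their volume is multiplied by a factor tending to infinity. They therefore form a null set.

Finally, every $f_n$ is analytic, and $Df_n$ tends to the identity along almost every ray. Its Jacobian determinant thus vanishes only on a null set. By the inverse function theorem, preimages of null sets under $f_n$ are null. It follows that the initial points whose orbits tend to zero form a null set. Fubini's theorem completes the proof. ∎

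**Theorem A.2** *Let $Y_v\sim N(av,\sigma^2v)$, where $a\ge0$ and $\sigma>0$. Then $E\{\tanh'Y_v\}$ is strictly decreasing in $v$. The function $E\{\tanh Y_v\}$ is zero if $a=0$, and strictly increasing if $a>0$.*

PROOF: Fix $y>0$, and let $\varphi_\pm$ be the standard normal density at $(y\pm av)/(\sigma\sqrt v)$. Then $\varphi_-\ge\varphi_+$, and

$$\frac{d}{dv}\Pr(|Y_v|\le y)=-\frac{y(\varphi_-+\varphi_+)+av(\varphi_--\varphi_+)}{2\sigma v^{3/2}}<0.$$

Thus $|Y_v|$ is strictly stochastically increasing in $v$. The first assertion follows because $\tanh'y$ is a strictly decreasing function of $|y|$.

The densities of $Y_v$ at $y$ and $-y$ have ratio $e^{2ay/\sigma^2}$, so

$$E\{\tanh Y_v\}=E\{\tanh|Y_v|\,\tanh(a|Y_v|/\sigma^2)\}.$$

The integrand vanishes when $a=0$ and is strictly increasing in $|Y_v|$ when $a>0$. This gives the second assertion. ∎
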